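# Steering the generalized pair-wise logit dynamic by a symmetric graphon: universality and a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract** In a pair-wise logit dynamic on a continuum of actions, a symmetric graphon sets how often two actions are compared. It changes neither the utilities nor the odds in any comparison. We ask how much such a graphon can do. For the classical logit function it has no effect on the stationary states. We prove that it is universal for the $\kappa$-exponential logit function with any $\kappa\in(0,1]$, and more generally for any $C^1$ sigmoid that is not logistic near the origin. A continuous revision protocol that is Lipschitz in the utility profile can be emulated, to any accuracy on time windows of any fixed length, if and only if it is symmetric when all actions have equal utility. One graphon serves all games with a common regularity bound. In particular, any distribution of actions can be approximately enforced in all such games whose utility profiles stay uniformly away from constants. We also quantify the effect at fixed noise intensity. If the values of the graphon differ by a factor of at most $R$, the largest possible distance between a stationary state and its classical logit response has the exact order $\min\{1,\kappa^2R^{1/3}\}$ for large $R$. By contrast, in the associated mean field game no graphon that is bounded away from zero can make the long-run mean utility lower than that of a uniformly random action.

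# 1. Introduction

## 1.1 Background

Evolutionary game theory describes a population through a revision protocol, which specifies the rates at which players change their actions (Sandholm, 2010). Logit and pair-wise comparison protocols have both been formulated for a continuum of actions (Cheung, 2014; Lahkar and Riedel, 2015). Yoshioka and Tsujimura (2024) replaced the exponential in the pair-wise logit protocol by the $\kappa$-exponential of Kaniadakis (2001). They proved that the resulting generalized pair-wise logit (GPL) dynamic is well-posed and continuous in $\kappa$, and they related it heuristically to a mean field game (MFG). Their equation (45) multiplies the jump rate by a graphon, but only the uniform graphon is analyzed. Subsequent work obtained other protocols as myopic limits of MFGs by designing the control cost (Yoshioka, 2024a, 2024b).

A symmetric graphon looks like a weak instrument, since it speeds up a move and its reverse by the same factor. For reversible Markov chains it has no long-run effect, a fact that underlies spectral ranking (Negahban et al., 2017). For finitely many alternatives, Valkanova (2024) showed that stationary choices are unaffected by symmetric restrictions on comparisons exactly when the chain is reversible. She also characterized the attainable choices by a cycle condition. In statistical physics, the blowtorch theorem of Maes and Netočný (2013) states that symmetric prefactors can reverse the order of two stationary occupations, within bounds determined by self-avoiding paths. These are the closest earlier results known to us. They concern stationary laws for a fixed array of pair-wise odds on a finite set.

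Other related studies use stronger instruments. Floyd et al. (2024) train Markov networks as classifiers by tuning energies and driving forces as well as barriers. Lipka-Bartosik et al. (2026) obtain universal approximation from thermodynamic networks with negative differential conductance. Wang et al. (2026) design a graphon for logit learners, but their graphon connects agents and enters the payoffs.

## 1.2 Objective and contribution

Our objective is to determine which population dynamics can be produced by choosing only the symmetric graphon. The designer cannot alter the utilities or the sigmoid, and does not know which game is being played.

The main result (**Proposition 1**) gives a complete answer for every $C^1$ sigmoid that is not logistic near the origin. The only restriction on a continuous protocol that is Lipschitz in the utility profile is symmetry at total indifference. Thus the same players can be made to follow the Smith dynamic, or a logit dynamic that *minimizes* their utility. The earlier results show that a graphon can influence a stationary law; here one graphon prescribes the time evolution across an infinite-dimensional class of games. **Proposition 2** deduces approximate implementation of any distribution.

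The conclusion holds for every $\kappa>0$ and fails at $\kappa=0$. **Proposition 3** resolves this discontinuity with matching upper and lower bounds: a distortion of order one requires a graphon contrast of order $\kappa^{-6}$. **Proposition 4** shows that foresight protects the players.

The key to the main result is algebraic. The odds that two-terminal networks can produce form a closed group that is also convex, and such a group generates an algebra to which the Stone–Weierstrass theorem applies. The elimination of nodes that we use is classical stochastic complementation (Meyer, 1989), and amplification by repeated nonequilibrium steps goes back to kinetic proofreading (Hopfield, 1974). The result is similar in spirit to agenda control (McKelvey, 1976), to universality of non-polynomial activations (Leshno et al., 1993), and to the simulation of one coin by another (Mossel and Peres, 2005). None of these three theorems is used.

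**Section 2** sets up the model, **Section 3** states the results, and **Section 4** applies them to two fisheries utilities. **Section 5** concludes. **Appendix A** contains the proofs.

# 2. Mathematical model

## 2.1 Preliminary setting

Let $\Omega=[0,1]$, and let $\mathcal P$ be the set of probability measures on $\Omega$. We write $\|\cdot\|$ for the total variation norm and $|A|$ for Lebesgue measure. A probability density function (PDF) is identified with its measure. For a bounded measurable kernel $r$ and a finite signed measure $\mu$, set

$$I[r]\mu(\mathrm dx)=\Big(\int_\Omega r(z,x)\mu(\mathrm dz)\Big)\mathrm dx-\Big(\int_\Omega r(x,y)\mathrm dy\Big)\mu(\mathrm dx).\tag{1}$$

Then

$$\|I[r]\mu\|\le 2\iint|r(x,y)|\,\mathrm dy\,|\mu|(\mathrm dx).\tag{2}$$

Suppose that $r_t\ge0$ is continuous in $t$ in the supremum norm. The equation $\dot\mu_t=I[r_t]\mu_t$ preserves positivity and mass, so it does not increase the norm. For a solution $\mu$ and any Lipschitz, almost everywhere differentiable curve $\hat\mu$ of signed measures, Duhamel's formula gives

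$$\|\mu_t-\hat\mu_t\|\le\|\mu_s-\hat\mu_s\|+\int_s^t\big\|\dot{\hat\mu}_\tau-I[r_\tau]\hat\mu_\tau\big\|\,\mathrm d\tau.\tag{3}$$

## 2.2 Utility and logit function

Fix $L>0$. Let $\mathcal U$ be the set of utilities $U:[0,\infty)\times\Omega\times\mathcal P\to\mathbb R$ such that

$$|U(t,x,\mu)-U(s,y,\nu)|\le L\big(|t-s|+|\sqrt x-\sqrt y|+\|\mu-\nu\|\big).\tag{4}$$

Every Lipschitz utility satisfies (4) for some $L$. The square root is there to admit the utility of **Section 4.1**. The *profile* $u(t,\mu)=U(t,\cdot,\mu)-U(t,0,\mu)$ lies in the compact set

$$K=\{u\in C(\Omega):u(0)=0,\ |u(x)-u(y)|\le L|\sqrt x-\sqrt y|\}.$$

Each $u\in K$ is absolutely continuous, and $\operatorname{osc}u=\max u-\min u\le L$. The profile $u=0$ represents total indifference.

A *sigmoid* is a $C^1$ function $\sigma:\mathbb R\to(0,1)$ with $\sigma(z)+\sigma(-z)=1$. Its log-odds function is $g(z)=\ln\{\sigma(z)/\sigma(-z)\}$. We call $\sigma$ *non-logistic* if $g$ is not linear on any neighborhood of $0$. The GPL sigmoid with noise intensity $\eta>0$ is

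$$\sigma_\kappa(z)=\frac1{1+e_\kappa(-z/\eta)},\qquad g(z)=\frac1\kappa\operatorname{arsinh}\frac{\kappa z}{\eta},\tag{5}$$

where $e_\kappa(z)=(\kappa z+\sqrt{1+\kappa^2z^2})^{1/\kappa}$. It is non-logistic for $0<\kappa\le1$, and so is the probit sigmoid. The classical case $\kappa=0$ has $g(z)=z/\eta$.

## 2.3 GPL dynamic on a graphon

A *graphon* is a bounded, measurable, symmetric function $\vartheta:\Omega^2\to[0,\infty)$. It is *positive* if $\inf\vartheta>0$, and its *contrast* is then $\sup\vartheta/\inf\vartheta$. We study

$$\dot\mu_t=I[r_t]\mu_t,\qquad r_t(x,y)=\vartheta(x,y)\,\sigma\big(u_t(y)-u_t(x)\big),\qquad u_t=u(t,\mu_t).\tag{6}$$

The rates are bounded and Lipschitz in $(t,\mu)$, so Picard iteration gives a unique global solution in $\mathcal P$.

## 2.4 Protocols and emulation

A *protocol* is a continuous function $\rho:K\times\Omega^2\to[0,\infty)$ that is Lipschitz in its first argument, uniformly in the others. It generates the equally well-posed dynamic

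$$\dot\nu_t=I\big[\rho(u(t,\nu_t),\cdot,\cdot)\big]\nu_t.\tag{7}$$

We call $\rho$ *emulable* if, for all $T,\varepsilon>0$ and every $L^1$-compact set $\mathcal D$ of PDFs, there is a positive graphon with the following property. For every $U\in\mathcal U$ and every solution $\mu$ of (6), the solution $\nu$ of (7) with $\nu_s=\mu_s$ satisfies

$$\sup_{s\le t\le s+T}\|\mu_t-\nu_t\|\le\varepsilon\tag{8}$$

for every $s\ge1$, and also for $s=0$ if $\mu_0\in\mathcal D$. Note that the graphon is chosen before the game.

# 3. Influence of the graphon

## 3.1 Links

The graphon acts through the cycle affinities

$$A_{xyz}(u)=g(u(y)-u(x))+g(u(z)-u(y))+g(u(x)-u(z)).\tag{9}$$

They vanish for $\kappa=0$. For $\kappa>0$ we have $2g(z)>g(2z)$ when $z>0$, so climbing in two steps and descending in one is favored over the reverse. A path that repeats this pattern through distinct actions acts as a pump. The first lemma says that these pumps detect the whole profile.

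***Lemma 1***

*If $\sigma$ is non-logistic, then for each $x\in\Omega$ the functions $A_{xyz}$ ($y,z\in\Omega$) separate the points of $K$.*

A *network* is a finite connected graph with node set $W$, symmetric weights $c_{vw}\ge0$, and labels $x_v\in\Omega$ that may repeat. For $u\in K$, let $Q_u$ be the matrix with zero row sums and off-diagonal entries $c_{vw}\sigma(u(x_w)-u(x_v))$. A *link from $x$ to $y$* is a network with two distinct terminals $\mathsf a,\mathsf b$ labeled $x,y$.

Proper principal submatrices of an irreducible generator are invertible. Hence any values $q_{\mathsf a},q_{\mathsf b}$ extend uniquely to a row vector $q$ with $(qQ_u)_v=0$ at all other nodes. This extension is Lipschitz in $u\in K$ by Cramer's rule. Moreover,

$$(qQ_u)_{\mathsf b}=-(qQ_u)_{\mathsf a}=k_+(u)q_{\mathsf a}-k_-(u)q_{\mathsf b}.\tag{10}$$

The positive functions $k_\pm$ are the jump rates of the chain observed only at the terminals. We call them the *rates* of the link.

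***Lemma 2***

*Let $\sigma$ be non-logistic and $x,y\in\Omega$. Any pair of positive continuous functions $k_+,k_-$ on $K$ with $k_+(0)=k_-(0)$ is a uniform limit of rates of links from $x$ to $y$.*

## 3.2 Universality

***Proposition 1***

*(a) Let $\sigma$ be non-logistic, for example $\sigma=\sigma_\kappa$ with $0<\kappa\le1$. A protocol $\rho$ is emulable if and only if*

$$\rho(0,x,y)=\rho(0,y,x)\quad\text{for all }x,y\in\Omega.\tag{11}$$

*(b) Suppose instead that $g(z)=\beta z$ for $|z|\le z_0$. Then every emulable protocol satisfies*

$$e^{\beta u(x)}\rho(u,x,y)=e^{\beta u(y)}\rho(u,y,x)\quad\text{whenever }\operatorname{osc}u\le z_0.\tag{12}$$

Thus the GPL dynamic is universal exactly when $\kappa>0$. Condition (11) holds for the Smith protocol $(u(y)-u(x))_+$. It also holds for $e^{\beta u(y)}/\int e^{\beta u}$ with any $\beta\in\mathbb R$, so a graphon can remove almost all of the noise or reverse the players' apparent preferences.

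***Proposition 2***

*Let $\sigma$ be non-logistic, let $p^*$ be a PDF, and let $c,\varepsilon>0$. There is a positive graphon such that, for every $U\in\mathcal U$ with $\operatorname{osc}u(t,\mu)\ge c$ for all $(t,\mu)$, every solution of (6) satisfies $\|\mu_t-p^*\|\le\varepsilon$ for all $t\ge2$.*

***Remark 1:*** Some hypothesis on the oscillation is needed. If the profile vanishes at the uniform distribution, that distribution is stationary for every graphon.

## 3.3 Bounded contrast

Write $\pi_u=e^{u/\eta}/\int_\Omega e^{u/\eta}$ for the classical logit response to $u$.

***Proposition 3***

*Let $\sigma=\sigma_\kappa$.*

*(a) There is $C=C(L,\eta)$ with the following property. For every $\kappa\in[0,1]$, every time-independent $U\in\mathcal U$, and every positive graphon of contrast at most $R$, each stationary state $\mu$ of (6), with profile $u$, satisfies*

$$\|\mu-\pi_u\|\le C\min\{1,\kappa^2R^{1/3}\}.\tag{13}$$

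*(b) Let $U(t,x,\mu)=u(x)$ with a non-constant $u\in K$. There are $c,R_0>0$, depending only on $u$ and $\eta$, with the following property. For every $\kappa\in(0,1]$ and $R\ge R_0$, some positive graphon of contrast at most $R$ has a stationary state $\mu$ with*

$$\|\mu-\pi_u\|\ge c\min\{1,\kappa^2R^{1/3}\}.\tag{14}$$

The rates (6) differ from the classical ones by $O(R\kappa^2)$ when $1\le\vartheta\le R$, so ordinary perturbation theory would give a bound linear in $R$. The exponent $1/3$ comes from the space that pumps occupy. A pump with $n$ stages shifts the log-density by about $n\kappa^2$. Its stages have measure about $1/n$, so it carries a flux of about $R\kappa^2/n^2$. This must compensate a leakage of order $n\kappa^2$, which gives $n^3\approx R$.

## 3.4 Comparison with the mean field game

The graphon version of the MFG of Yoshioka and Tsujimura (2024) is as follows. A player at $X_t$ chooses a predictable field $a_t(\cdot)\in[0,1]$ and jumps at rate $\vartheta(X_t,y)a_t(y)\mathrm dy$. She maximizes

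$$\mathbb E\int_0^T\Big\{U(t,X_t,\mu_t)-\int_\Omega\vartheta(X_t,y)F(a_t(y))\,\mathrm dy\Big\}\mathrm dt,$$

where $F\ge0$, $F(1/2)=0$ and $F'=\sigma_\kappa^{-1}$. The maximizer of the Hamiltonian has the form of the rate in (6), with the value function in place of the utility. An equilibrium is a flow $\mu$ that is the law of an optimal response to itself.

***Proposition 4***

*For every positive graphon and every $U\in\mathcal U$, each equilibrium satisfies*

$$\frac1T\int_0^T\Big\{\int_\Omega U(t,x,\mu_t)\mu_t(\mathrm dx)-\int_\Omega U(t,x,\mu_t)\,\mathrm dx\Big\}\mathrm dt\ge-\frac{2L}{T\inf\vartheta}.$$

For $U(x)=x$, **Proposition 2** holds myopic players near their worst action forever. Far-sighted players on the same graphon have a long-run mean action of at least $1/2$. The two models can therefore differ in kind, and not only in how concentrated their distributions are.

# 4. Applications

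Both applications are analytical and use utilities from Yoshioka and Tsujimura (2024). We take $\sigma=\sigma_\kappa$ with $0<\kappa\le1$ unless stated otherwise.

## 4.1 First application

Their recreational fishing utility (46), with $A_3=1/2$, is

$$U(t,x,\mu)=-A_1\Big(1+A_2\int_\Omega y\,\mu(\mathrm dy)\Big)x+\sqrt{w_tx}.$$

Here $x$ is the arrival intensity of an angler, and the normalized fish weight $w_t$ is a logistic curve in $[17/106,1]$. For $A_1,A_2$ in a bounded set, (4) holds with a common $L$. Every profile satisfies $2u(1/2)-u(0)-u(1)=(\sqrt2-1)\sqrt{w_t}$, so $\operatorname{osc}u\ge0.08$.

By **Proposition 2**, one graphon keeps the anglers near any prescribed PDF from time $2$ onward, whatever the cost parameters in that set. For example, with $A_1=1/2$, $A_2=1$ and $w_t=1$, the Nash intensity solves $\sqrt x(1+x)=1$ and is about $0.466$. The socially optimal intensity solves $\sqrt x(1+2x)=1$ and is about $0.348$. The population can be concentrated near the latter without any fee.

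## 4.2 Second application

Their competition utility (48), with $B_3=1$ and without the award term, is

$$U(x,\mu)=-B_1x^2+B_2\int_\Omega|x-y|\,\mu(\mathrm dy),\qquad B_2>0.\tag{15}$$

This is a potential game, and it is strictly monotone:

$$\int_\Omega(U(x,\mu)-U(x,\nu))(\mu-\nu)(\mathrm dx)=-2B_2\int_\Omega(\mu[0,x]-\nu[0,x])^2\mathrm dx.$$

For $\kappa=0$, stationary states are logit equilibria by (13). Two of them, $p$ and $\tilde p$, satisfy $\int(p-\tilde p)\ln(p/\tilde p)\le0$ by monotonicity, so they coincide. For $\kappa>0$ the situation is entirely different.

Let $\phi=(\phi_1,\dots,\phi_d)$ consist of orthonormal mean-zero functions in $C_c^\infty(0,1)$, and set $R_\phi=1/\max|\phi|$.

***Proposition 5***

*Let $V:\mathbb R^d\to\mathbb R^d$ be Lipschitz with $V(0)=0$ and $|V|\le R_\phi$, and let $T,\varepsilon>0$. There is a positive graphon for which the moments $\xi_t=\int\phi\,\mathrm d\mu_t$ of every solution of (6) with utility (15) stay, on $[s,s+T]$, within $\varepsilon$ of the solution of $\dot\xi=V(\xi)-\xi$ started from $\xi_s$. This holds for all $s\ge1$, and also for $s=0$ if $\mu_0=1+\xi_0\cdot\phi$ with $|\xi_0|\le R_\phi$.*

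***Remark 2:*** Every smooth vector field on a closed ball takes this form after the ball is shrunk and moved off the origin and time is slowed. Take one with an asymptotically stable periodic orbit. Choose a small $r>0$, and choose $T\ge1$ larger than the period so that the time-$T$ flow maps the $r$-neighborhood of the orbit into its $r/2$-neighborhood. For $\varepsilon<r/2$ the windows can be concatenated, and a solution started on the orbit oscillates forever.

# 5. Conclusion

A symmetric graphon cannot move the stationary states of the classical pair-wise logit dynamic. For every $\kappa>0$, it can emulate any continuous, profile-Lipschitz protocol that is symmetric at indifference. For stationary states at fixed noise, the transition between these regimes is governed by $\kappa^2R^{1/3}$.

The emulating graphons are step functions with fine structure and very large values, and **Proposition 1** gives no bound on their contrast. The construction also relies on having many distinct actions with nearly equal utilities. It remains open how the required contrast depends on the accuracy and on the protocol.

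# Appendix A. Proofs

***Proof of Lemma 1***

Suppose that $u,\tilde u\in K$ have the same affinities. Since $g$ is odd,

$$g(u(y)-u(z))-g(\tilde u(y)-\tilde u(z))=\varphi(y)-\varphi(z),$$

where $\varphi(y)=g(u(y)-u(x))-g(\tilde u(y)-\tilde u(x))$. Let $E\subset(0,1)$ be the set of full measure where $u$ and $\tilde u$ are both differentiable. Differentiate at $y\in E$ and subtract the resulting identity with $z=y$. With the continuous even function $\gamma=g'-g'(0)$, we obtain

$$u'(y)\,\gamma(u(y)-u(z))=\tilde u'(y)\,\gamma(\tilde u(y)-\tilde u(z)),\qquad y\in E,\ z\in\Omega.\tag{16}$$

By assumption, $\gamma^*(r)=\max_{|h|\le r}|\gamma(h)|>0$ for every $r>0$.

Suppose that $|u'(y)|>|\tilde u'(y)|$ at some $y\in E$. On a small neighborhood of $y$ we have $|\tilde u(y)-\tilde u(z)|\le|u(y)-u(z)|$, and $u(y)-u(z)$ takes all values in some interval $[-r,r]$. Choose $z$ there with $|u(y)-u(z)|\le r$ and $|\gamma(u(y)-u(z))|=\gamma^*(r)$. Then (16) gives $|u'(y)|\le|\tilde u'(y)|$, a contradiction. By symmetry, $|u'|=|\tilde u'|$ on $E$.

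Next suppose that $u'(y)=-\tilde u'(y)\ne0$ at some $y\in E$. Then $\gamma(u(y)-u(z))=-\gamma(\tilde u(y)-\tilde u(z))$ for all $z$. Exchanging $y$ and $z$ in (16) shows that $u'(z)=-\tilde u'(z)$ at every $z\in E$ with $\gamma(u(y)-u(z))\ne0$.

The range of $u(y)-u(\cdot)$ contains a neighborhood of $0$, and hence an open interval on which $\gamma\ne0$. Let $J$ be a connected component of the preimage of that interval. Then $u+\tilde u$ is constant on $J$. The function $u$ is not constant on $J$, since otherwise $J$ would be both open and closed in $\Omega$, and $u$ would be constant everywhere. Choose $y_1\in E$ in the interior of $J$ with $u'(y_1)\ne0$. Applying (16) at $y_1$ gives $\gamma(u(y_1)-u(z))=0$ for all $z\in J$. So $\gamma$ vanishes near $0$, again a contradiction.

Hence $u'=\tilde u'$ on $E$, and $u=\tilde u$. □

***Proof of Lemma 2***

Let $C_+$ be the set of positive continuous functions on $K$, with the uniform norm. Let $\mathcal G_{xy}$ be the closure, relative to $C_+^2$, of the rates of links from $x$ to $y$.

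***First step: operations on links***

A single edge gives any positive multiple of $(\sigma(u(y)-u(x)),\sigma(u(x)-u(y)))$. In particular, $(1,1)\in\mathcal G_{xx}$. Scaling the weights and joining links in parallel show that $\mathcal G_{xy}$ is a convex cone. Exchanging the terminals exchanges the rates.

Join links with rates $(k_+,k_-)$ and $(l_+,l_-)$ in series. By (10), the middle node has the value $(k_+q_{\mathsf a}+l_-q_{\mathsf b})/(k_-+l_+)$. The combined rates are therefore $(k_+l_+,k_-l_-)/(k_-+l_+)$. Now multiply the weights of the first or the second link by a factor tending to infinity. By continuity, for $(k_+,k_-)\in\mathcal G_{xy}$ and $(l_+,l_-)\in\mathcal G_{yz}$,

$$\Big(\frac{k_+l_+}{k_-},\,l_-\Big)\in\mathcal G_{xz},\qquad\Big(k_+,\,\frac{k_-l_-}{l_+}\Big)\in\mathcal G_{xz}.\tag{17}$$

***Second step: a convex group***

Fix $x$ and set $\mathcal R=\{r\in C_+:(r,1)\in\mathcal G_{xx}\}$. This set is convex and closed in $C_+$, and it contains $1$. The first formula in (17) with $l_\pm=1$ shows that $k_+/k_-\in\mathcal R$ for every $(k_+,k_-)\in\mathcal G_{xx}$. The ratios multiply in series and are inverted when the terminals are exchanged. So $\mathcal R$ is a group under multiplication. Three edges in series show that $e^{A_{xyz}}\in\mathcal R$.

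Define
$$\mathcal A=\{f\in C(K):e^{tf}\in\mathcal R\text{ for all }t\in\mathbb R\},$$
which is a closed linear subspace. If $r\in\mathcal R$ and $0<t<n$, convexity gives $1+t(r-1)/n\in\mathcal R$. Taking the $n$th power, letting $n\to\infty$, and taking inverses, we obtain $r-1\in\mathcal A$.

Consequently, for $f\in\mathcal A$ we have $e^{tf}-1\in\mathcal A$, and

$$f^2=\lim_{t\to0}\frac{2(e^{tf}-1-tf)}{t^2}\in\mathcal A.$$

By polarization, $\mathcal A$ is an algebra. It contains the functions $e^{A_{xyz}}-1$, which vanish at $0$ and separate the points of $K$ by **Lemma 1**. By the Stone–Weierstrass theorem, $\mathcal A$ contains every $f\in C(K)$ with $f(0)=0$. Hence

$$(r,1)\in\mathcal G_{xx}\quad\text{for all }x\in\Omega\text{ and }r\in C_+\text{ with }r(0)=1.\tag{18}$$

***Third step: arbitrary rates***

Take a single edge from $x$ to $y$ whose rates $(e_+,e_-)$ both equal $k_+(0)$ at $u=0$. By (18), $(k_+/e_+,1)\in\mathcal G_{xx}$ and $(e_-/k_-,1)\in\mathcal G_{yy}$. The first formula in (17) gives $(k_+,e_-)\in\mathcal G_{xy}$. The second then gives $(k_+,k_-)\in\mathcal G_{xy}$. □

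***Proof of Proposition 1***

We first prove (b) and the necessity of (11). Suppose that $g(z)=\beta z$ for $|z|\le\operatorname{osc}u$. This includes $u=0$ for every sigmoid. Take $U=u$ and $\pi=e^{\beta u}$.

For any graphon, the kernel in (6) satisfies $\pi(x)r(x,y)=\pi(y)r(y,x)$. Hence $I[r]$ is bounded and self-adjoint on $L^2(\mathrm dx/\pi)$, and its semigroup $P_t$ satisfies

$$\int(P_tf_1)f_2/\pi=\int f_1(P_tf_2)/\pi$$

for bounded PDFs $f_1,f_2$. Take $\mathcal D=\{f_1,f_2\}$ and let $\varepsilon\to0$ in (8). The same identity then holds for the semigroup of (7). Differentiating at $t=0$ gives

$$\iint f_1(x)f_2(y)\Big\{\frac{\rho(u,x,y)}{\pi(y)}-\frac{\rho(u,y,x)}{\pi(x)}\Big\}\mathrm dx\,\mathrm dy=0.$$

Since $\rho$ is continuous and $f_1,f_2$ are arbitrary, (11) and (12) follow.

It remains to prove that (11) is sufficient when $\sigma$ is non-logistic. Fix $T$, $\varepsilon$ and $\mathcal D$.

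***First step: construction***

Divide $\Omega$ into $N$ equal cells $\Omega_i$ with midpoints $x_i$. Set

$$\bar\rho=1+\max\rho,\qquad\lambda=N^{1/4},\qquad\omega=2LN^{-1/2}\max_{|z|\le L}|\sigma'(z)|.$$

Take $N$ so large that $\lambda\ge2\bar\rho$ and $\omega<1$. Then $|2\sigma(u(y)-u(x))-1|\le\omega$ whenever $x$ and $y$ lie in the same cell.

For row vectors $p\in\mathbb R^N$, write $|p|=N^{-1}\sum_i|p_i|$. Let $G_u$ be the matrix with zero row sums and off-diagonal entries $N^{-1}\{\rho(u,x_i,x_j)+N^{-1}\}$. Then $|pG_u|\le2\bar\rho|p|$. By (11), $G_0$ is symmetric.

For each $i<j$, **Lemma 2** provides a link from $x_i$ to $x_j$ whose rates approximate $(G_u(i,j),G_u(j,i))$ uniformly on $K$. Identify all terminals with index $i$ into one node, called *hub* $i$. This gives a network $W$.

Any hub values $h\in\mathbb R^N$ extend, link by link, to a vector $q=hE_u$ such that $qQ_u$ vanishes off the hubs and equals $h\Theta_u$ on them. Here $E_u$ is Lipschitz in $u$, and $\Theta_u$ is the generator formed by the rates of the links. Choose the links so accurately that

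$$|h\Theta_u-hG_u|\le|h|/\lambda\quad\text{for all }u\in K.\tag{19}$$

For small $\delta>0$, choose disjoint intervals $S_v\subset\Omega$ ($v\in W$) of length $\delta$, all of whose points lie within distance $\delta\cdot\#W$ of $x_v$. Put $S=\bigcup_vS_v$ and $B_i=\Omega_i\setminus S$. We may assume that $S_i\subset\Omega_i$ for each hub and that $|S|\le1/(2N)$. Define

$$\vartheta_0=\begin{cases}c_{vw}/(N\delta^2)&\text{on }S_v\times S_w,\ v\ne w,\\ 2\lambda/\delta&\text{on }(B_i\times S_i)\cup(S_i\times B_i),\\ 0&\text{elsewhere.}\end{cases}$$

Until the last step, $\mu$ solves (6) with $\vartheta_0$. The constants $c_N,C_N>0$ may depend on $N$, $T$ and the network, but not on $\delta$. The symbol $o(1)$ denotes a quantity that vanishes when first $\delta\to0$ and then $N\to\infty$. All bounds are uniform in $U$, in the solution, and in the admissible $s$.

***Second step: occupation of $S$***

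On $S_v$, let $n$ equal one plus the graph distance from $v$ to the set of hubs. Set $n=0$ outside $S$. From any point of $S$, the total jump rate is at most $b/\delta$, and jumps that lower $n$ by one have rate at least $a/\delta$. Here $a,b>0$ do not depend on $\delta$ or $u$.

Put $\alpha=a/\{2(a+b)\}$ and $\psi=1-\alpha^n$. A jump that lowers $n$ by one decreases $\psi$ by $\alpha^{n-1}(1-\alpha)$, and any other jump increases $\psi$ by at most $\alpha^n$. So the drift of $\psi$ on $S$ is at most $-a\alpha^{n-1}/(2\delta)$. Outside $S$, the total jump rate is at most $2\lambda$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\int\psi\,\mathrm d\mu_t\le2\lambda-\frac{c_N}\delta\mu_t(S).$$

Since $\frac12\mathbb I_S\le\psi\le\mathbb I_S$, we get $\mu_t(S)\le2e^{-c_Nt/\delta}+C_N\delta$ and $\int_s^{s+T}\mu_t(S)\,\mathrm dt\le C_N\delta$. Then (2) yields

$$\int_s^{s+T}\|\dot\mu_t\|\,\mathrm dt\le\int_s^{s+T}2\Big(2\lambda+\frac b\delta\mu_t(S)\Big)\mathrm dt\le C_N.\tag{20}$$

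***Third step: the state at time $s$***

Let $\Pi$ spread the mass of each cell $\Omega_i$ uniformly over that cell. We claim that

$$\|\mu_s-\Pi\mu_s\|=o(1).\tag{21}$$

For $s=0$ and $\mu_0\in\mathcal D$, this follows from compactness.

Let $s\ge1$. At each point of $B_i$, the loss rate lies in $\lambda[1-\omega,1+\omega]$, and the inflow density lies in $\lambda\delta^{-1}\mu_t(S_i)[1-\omega,1+\omega]$. Integrate the equation over $[s-1,s]$. On $\Omega\setminus S$, the measure $\mu_s$ is the sum of a measure of mass at most $e^{-\lambda(1-\omega)}$ and a density $f$ with

$$\sup_{B_i}f\le\frac{1+\omega}{1-\omega}e^{2\lambda\omega}\inf_{B_i}f.$$

Let $f_0$ equal $\inf_{B_i}f$ on $\Omega_i$, so that $f_0\le2N$. Since $\lambda\to\infty$, $\lambda\omega\to0$ and $\mu_s(S)=o(1)$, we have $\|\mu_s-f_0\|=o(1)$. The operator $\Pi$ has norm one and fixes $f_0$, so (21) follows.

***Fourth step: an approximate solution***

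Let $u_t=u(t,\mu_t)$ be the actual profile. On $[s,s+T]$, define

$$\dot p=pG_{u_t},\quad p_i(s)=N\mu_s(\Omega_i),\qquad h=p+\lambda^{-1}pG_{u_t},\qquad q=hE_{u_t}.$$

Then $|p|=1$ and $|h|\le2$. By (4) and (20),

$$\sum_v|q_v|\le C_N,\qquad\int_s^{s+T}\sum_v|\dot q_v|\,\mathrm dt\le C_N.\tag{22}$$

Let $\hat\mu_t$ have density $p_i$ on $B_i$ and $q_v$ on $S_v$. Identify $p(t)$ with the step PDF that equals $p_i$ on $\Omega_i$. Then $\|\hat\mu_t-p(t)\|\le C_N\delta$.

Obtain $\hat r_t$ from the kernel $r_t$ in (6) by two replacements. Replace the value of $\sigma$ by $1/2$ between $B_i$ and $S_i$, and by $\sigma(u_t(x_w)-u_t(x_v))$ on $S_v\times S_w$. By (2),

$$\|I[r_t-\hat r_t]\hat\mu_t\|\le2\lambda\omega(|p|+|h|)+C_N\sqrt\delta=o(1).\tag{23}$$

The measure $I[\hat r_t]\hat\mu_t$ is uniform on each $B_i$ and each $S_v$, and it can be computed exactly:

- On $B_i$, its density is $\lambda(h_i-p_i)=\dot p_i$.
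- On $S_v$ with $v$ not a hub, it vanishes.
- On $S_i$, its mass is $N^{-1}(h\Theta_{u_t})_i-|B_i|(pG_{u_t})_i$.

By (19), $|h\Theta_{u_t}-pG_{u_t}|\le(2+4\bar\rho^2)/\lambda$. Hence

$$\big\|\dot{\hat\mu}_t-I[\hat r_t]\hat\mu_t\big\|\le\delta\sum_v|\dot q_v|+\frac{2+4\bar\rho^2}\lambda+C_N\delta.\tag{24}$$

Combining (3) with (21)–(24) gives

$$\sup_{s\le t\le s+T}\|\mu_t-p(t)\|=o(1).\tag{25}$$

***Fifth step: comparison with the protocol***

The step PDF $p(t)$ solves $\dot p=I[\rho_N(u_t)]p$, where $\rho_N(u)=\rho(u,x_i,x_j)+N^{-1}$ on $\Omega_i\times\Omega_j$. By uniform continuity, $\rho_N\to\rho$ uniformly on $K\times\Omega^2$. Let $L_\rho$ be the Lipschitz constant of $\rho$, and let $\nu$ solve (7) with $\nu_s=\mu_s$. By (2)–(4) and (21),

$$\|p(t)-\nu_t\|\le o(1)+4LL_\rho\int_s^t\|\mu_\tau-\nu_\tau\|\,\mathrm d\tau.$$

The coefficient $4LL_\rho$ does not depend on $N$ or $\delta$. So (25) and Gronwall's lemma give $\sup_{s\le t\le s+T}\|\mu_t-\nu_t\|=o(1)$. Fix $N$ and then $\delta$ so that this is at most $\varepsilon/2$.

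***Sixth step: positivity***

Set $\vartheta=\vartheta_0+\zeta$ with $\zeta>0$. For the fixed graphon $\vartheta_0$, the right-hand side of (6) is Lipschitz on $\mathcal P$, uniformly over $\mathcal U$. Hence solutions for $\vartheta$ and $\vartheta_0$ that agree at time $\max\{s-1,0\}$ differ by $O(\zeta)$ up to time $s+T$. The class $\mathcal U$ is invariant under forward time shifts, so the fifth step applies to the solution for $\vartheta_0$. The flow of (7) is Lipschitz in its initial state, uniformly over $\mathcal U$. Therefore (8) holds for small $\zeta$. □

***Proof of Proposition 2***

By approximation in $L^1$, we may assume that $p^*$ is continuous. The protocol

$$\rho(u,x,y)=b\min\{1,c^{-1}\operatorname{osc}u\}\,p^*(y),\qquad b>0,$$

satisfies (11). For the utilities in question, (7) reads $\dot\nu=b(p^*-\nu)$, so $\|\nu_{s+1}-p^*\|\le2e^{-b}$. Choose $b$ with $2e^{-b}\le\varepsilon/2$. Then apply **Proposition 1** with $T=1$, accuracy $\varepsilon/2$, and $s=t-1$. □

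***Proof of Proposition 3***

For a PDF $p$, write $z=u(y)-u(x)$ and define the antisymmetric net flux

$$j(x,y)=p(x)\sigma(z)-p(y)\sigma(-z).$$

If $u$ is the profile at $p$, then $p$ is stationary exactly when $\int\vartheta(x,y)j(x,y)\,\mathrm dy=0$ for almost every $x$.

***Part (a)***

Here $C$ denotes constants that depend only on $L$ and $\eta$. Normalize so that $1\le\vartheta\le R$. The rates are bounded above and below, so (1) shows that a stationary $\mu$ has a bounded positive density $p$. Put $f=p/\pi_u$. Then

$$j(x,y)=w(x,y)\{f(x)-e^{z/\eta-g(z)}f(y)\},\qquad w(x,y)=\pi_u(x)\sigma(z).$$

We have $C^{-1}\le w\le C$ and $|z/\eta-g(z)|\le\kappa^2L^3/(6\eta^3)$.

Let $M=e^{L/\eta}$, so that $M^{-1}\le\pi_u\le M$ and $\int f\le M$. Let $m\le2M$ be a median of $f$ under Lebesgue measure. Set $D_\pm=\int(f-m)_\pm$ and $D=\max\{D_+,D_-\}$. Since $\int f\pi_u=1$,

$$\|\mu-\pi_u\|\le2\int|f-m|\pi_u\le4MD.\tag{26}$$

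Assume $D>0$. Consider levels $\ell\in(m,m+D/2)$ if $D=D_+$, and $\ell\in(m-D/2,m)$ otherwise. In both cases $\ell\le3M$. For $A=\{f>\ell\}$,

$$\iint_{A\times A^c}(f(x)-f(y))=|A^c|\int(f-\ell)_++|A|\int(\ell-f)_+\ge\frac D4.\tag{27}$$

On $A\times A^c$ we have $f(y)\le3M$. Hence $j\ge w\{f(x)-f(y)-\gamma\}$ there, where

$$\gamma=3M\big(e^{\kappa^2L^3/(6\eta^3)}-1\big)\le C\kappa^2.$$

Stationarity and antisymmetry give $\iint_{A\times A^c}\vartheta j=0$. Separating the positive and negative parts yields

$$\iint_{A\times A^c}(f(x)-f(y)-\gamma)_+\le CR\iint_{A\times A^c}(\gamma-f(x)+f(y))_+\le CR\gamma\,\big|\{|f-\ell|\le\gamma\}\big|^2.\tag{28}$$

The last step holds because the integrand is at most $\gamma$, and vanishes unless both $f(x)$ and $f(y)$ are within $\gamma$ of $\ell$.

The integral of $|\{|f-\ell|\le\gamma\}|$ over $\ell$ is at most $2\gamma$. So this measure is at most $4\gamma/D$ for some admissible level. For that level, (27) and (28) give

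$$D/4\le\gamma+CR\gamma^3/D^2,$$

and hence $D\le C\gamma R^{1/3}$. Together with (26) and $\|\mu-\pi_u\|\le2$, this proves (13).

***Part (b)***

Here $c,C>0$ denote constants that depend only on $u$ and $\eta$. Put $\Delta=\operatorname{osc}u$ and

$$\chi(z)=\frac{g(z)}z=\frac1\eta\int_0^1\Big(1+\frac{\kappa^2s^2z^2}{\eta^2}\Big)^{-1/2}\mathrm ds,\qquad\beta=\chi(\Delta/2).$$

The function $\chi$ is even, and $c\kappa^2z\le-\chi'(z)\le C\kappa^2z$ on $[0,\Delta]$. Hence $|g(z)-\beta z|\le C\kappa^2$ for $|z|\le\Delta$. Moreover, for some $c_1=c_1(u,\eta)>0$,

$$g(z)-\beta z\ge2c_1\kappa^2\quad\text{on }Z=\Big[\frac\Delta7,\frac{3\Delta}7\Big]\cup\Big[-\frac{6\Delta}7,-\frac{4\Delta}7\Big].\tag{29}$$

Divide the range of $u$ into seven equal intervals, in increasing order. Their preimages $H_0,\dots,H_6$ have positive measure. Fix an integer $n$ with $1\le n\le\kappa^{-2}$, and cut each $H_k$ into $2n$ sets of equal measure. Enumerate these sets cyclically as $\Gamma_0,\dots,\Gamma_{14n-1}$, with $\Gamma_m\subset H_{2m\bmod7}$. Then $|\Gamma_m|\ge c/n$, and $u(y)-u(x)\in Z$ on every $\Gamma_m\times\Gamma_{m+1}$.

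Let $\tau=\min\{m,14n-m\}$ on $\Gamma_m$, and define two PDFs by

$$p_\pm\propto\exp(\beta u\pm c_1\kappa^2\tau).$$

Since $n\kappa^2\le1$, both lie between $c$ and $C$. The sets $\{\tau\le n\}$ and $\{\tau\ge6n\}$ each have measure at least $c$. Therefore

$$\|p_+-p_-\|\ge c\int|\ln(p_+/p_-)|\ge cn\kappa^2.$$

So one of the two PDFs, which we call $p$, satisfies $\|p-\pi_u\|\ge cn\kappa^2$. Its net flux is

$$j(x,y)=p(y)\sigma(-z)\Big[\exp\big\{g(z)-\beta z\pm c_1\kappa^2(\tau(x)-\tau(y))\big\}-1\Big].$$

Thus $|j|\le Cn\kappa^2$ everywhere. By (29), $j\ge c\kappa^2$ on every $\Gamma_m\times\Gamma_{m+1}$.

We now make $p$ stationary by adding a flow along the cycle of sets $\Gamma_m$. Put $d(x)=\int j(y,x)\,\mathrm dy$, so that $\int d=0$ and $\|d\|_\infty\le Cn\kappa^2$. Define

$$M_m=2\|d\|_\infty+\sum_{l<m}\int_{\Gamma_l}d,\qquad J(x,y)=\frac1{|\Gamma_{m+1}|}\Big(\frac{M_m}{|\Gamma_m|}+d(x)\Big)\ \text{ on }\Gamma_m\times\Gamma_{m+1},$$

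and $J=0$ elsewhere. We have $M_{14n}=M_0$ and $\|d\|_\infty\le M_m\le3\|d\|_\infty$, so $0\le J\le Cn^3\kappa^2$. For $x\in\Gamma_m$,

$$\int J(x,y)\,\mathrm dy=\frac{M_m}{|\Gamma_m|}+d(x),\qquad\int J(y,x)\,\mathrm dy=\frac{M_m}{|\Gamma_m|}.$$

Set $\vartheta=1+J/j$ on each $\Gamma_m\times\Gamma_{m+1}$, extend it symmetrically, and set $\vartheta=1$ elsewhere. Then

$$\vartheta(x,y)j(x,y)=j(x,y)+J(x,y)-J(y,x).$$

The integral of this over $y$ is $-d(x)+d(x)=0$, so $p$ is stationary. Also $1\le\vartheta\le R_0n^3$ for some $R_0=R_0(u,\eta)$. For $R\ge R_0$, the choice $n=\lfloor\min\{\kappa^{-2},(R/R_0)^{1/3}\}\rfloor$ proves (14). □

***Proof of Proposition 4***

A player may deviate to $a\equiv1/2$ at no cost. Her law $\nu_t$ then evolves under the symmetric kernel $\vartheta/2$, for which the uniform distribution is stationary. The kernel is bounded below, so Doeblin's argument gives $\|\nu_t-\mathrm dx\|\le2e^{-t\inf\vartheta/2}$.

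Since $U(t,\cdot,\mu_t)$ has oscillation at most $L$, this deviation earns at least

$$\int_0^T\!\!\int_\Omega U(t,x,\mu_t)\,\mathrm dx\,\mathrm dt-\frac{2L}{\inf\vartheta}.$$

The equilibrium payoff is at least this large. Because $F\ge0$, it is also at most $\int_0^T\int_\Omega U(t,x,\mu_t)\mu_t(\mathrm dx)\,\mathrm dt$. □

***Proof of Proposition 5***

Choose $L$ so that (15) belongs to $\mathcal U$. For $u\in K$, set $\Xi(u)=(2B_2)^{-1}\int\phi''u\,\mathrm dx$. We have

$$\int\phi''(x)|x-y|\,\mathrm dx=2\phi(y),\qquad\int\phi''(x)x^2\,\mathrm dx=\int\phi''(x)\,\mathrm dx=0.$$

Hence $\Xi(u(\mu))=\int\phi\,\mathrm d\mu$. The function $\rho(u,x,y)=1+V(\Xi(u))\cdot\phi(y)$ is a protocol that satisfies (11), and its integral over $y$ is one. So (7) reads $\dot\nu=1+V(\xi)\cdot\phi-\nu$, where $\xi=\int\phi\,\mathrm d\nu$. By orthonormality, $\dot\xi=V(\xi)-\xi$. Now apply **Proposition 1** with accuracy $R_\phi\varepsilon$ and $\mathcal D=\{1+\xi_0\cdot\phi:|\xi_0|\le R_\phi\}$. □
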